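\documentclass[pre,10pt]{revtex4-2}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[utf8]{inputenc}
\usepackage{hyperref}

\newcommand{\tr}{\textup{Tr}\,}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\HS}{\textup{HS}}
\newcommand{\En}{\mathcal{E}}
\newtheorem{result}{Result}

\begin{document}

\title{Power-law activity in balanced neural networks with fluctuating synapses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the Rajan-Abbott model excitation and inhibition cancel at every neuron, and the spectrum does not depend on the strength $F$ of the mean weights. We ask what is left of this protection when the cancellation holds only on time average. We add independent white noise of variance $\sigma^2/N$ to every synapse of the linearized network of $N$ neurons. We prove that the Lyapunov exponent and the growth rates of all positive moments converge as $N\to\infty$, with the long-time limit taken first. For $F=0$ the limits coincide. For every $F>0$ the almost sure and the mean square stability thresholds stay apart. On the stable side of the almost sure threshold, the population activity driven by white input then has a power-law tail, with bounds that are uniform in $N$. We find the mean square threshold exactly, and the tail exponent at weak noise up to a bounded error. As $F\to\infty$ at fixed $\sigma$, the ratio of the two thresholds tends to $3^{1/3}\sqrt{\pi}/\Gamma(1/6)\approx0.459$.
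\end{abstract}

\maketitle

\section{Introduction}

Strong excitation and strong inhibition can cancel in the spectrum of a neural network and still dominate its dynamics. The coupling matrix is then far from normal, and small differences between the two populations are turned into large excursions of the total activity~\cite{MurphyMiller,Hennequin,Ahmadian}. In nonlinear networks with frozen weights the same mechanism produces synchrony and macroscopic fluctuations~\cite{delMolino,Landau,Hayakawa}. A simple model of such a network is due to Rajan and Abbott~\cite{RajanAbbott}. Tarnowski~\cite{Tarnowski} calculated the mean and the variance of its squared response to a random pulse. He found that the variance survives in an infinite network, observed an exponential tail numerically, and suggested that the model combines variability with robustness against noise.

Synapses, however, are unreliable~\cite{MorenoBote}, and independent fluctuations of the weights spoil the balance at each instant. They act as multiplicative noise. In a fixed dimension its effects are classical: different moments grow at different rates~\cite{Arnold,Khasminskii}, and stationary states have power-law tails~\cite{Kesten}. Troude and Sornette~\cite{Troude} recently argued that non-normality makes these tails heavier, and bounded the exponents in terms of condition numbers.

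In large systems these effects usually disappear. For isotropic noise the fluctuations of the growth rate vanish as $N\to\infty$~\cite{Newman}. The mean-field solution for purely fluctuating couplings, found by Ferraro et al.~\cite{Ferraro}, is a Gaussian process, and its authors leave the combination of frozen and fluctuating disorder for future work. Heavy tails have also been studied for the spectra of large matrix-valued recursions~\cite{Kolodziejek}, which is a different question from the size of a single trajectory.

In this work we ask whether a large network that is balanced only on time average follows this rule. We show that it does not. Synaptic noise feeds the variability found in~\cite{Tarnowski} back into the network, and the result is a power law whose exponent stays finite as $N\to\infty$. To our knowledge this question has not been considered before. The main mathematical step is to exchange the limits of long time and large size, although the spectrum has no gap at its edge and the norm of the coupling matrix diverges.

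\subsection{Setting}

We consider the It\^o equation in $\mathbb{R}^N$
\begin{equation}
dy=(X-\mu)y\,dt+\frac{\sigma}{\sqrt N}\,dB\,y+d\xi. \label{eq:model}
\end{equation}
Here $X$ is the time-averaged coupling matrix, $\mu$ is the leak and $\sigma>0$. The entries of the $N\times N$ matrix $B$ and of the input vector $\xi$ are independent standard Brownian motions. The Stratonovich convention would only shift $\mu$ by $\sigma^2/2N$.

The symbols $\E$ and $\Prob$ refer to the noise, with $X$ frozen. We write $|\cdot|$ for the Euclidean and operator norms and $|\cdot|_{\HS}$ for the Hilbert-Schmidt norm. For a random number, vector or matrix we put $\|Z\|_p=(\E|Z|^p)^{1/p}$ if $p>0$, and $\|Z\|_0=\exp\E\log|Z|$.

Without input, the solution is $e^{-\mu t}\Phi_{0,t}\,y(0)$, where the propagator obeys $d\Phi_{s,t}=(X\,dt+\sigma N^{-1/2}dB_t)\Phi_{s,t}$ and $\Phi_{s,s}=1$. The growth rates
\begin{equation}
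\gamma_N(p)=\lim_{t\to\infty}\frac1t\log\|\Phi_{0,t}\|_p,\qquad p\geq0, \label{eq:rates}
\end{equation}
exist by submultiplicativity. The Lyapunov exponent $\gamma_N(0)$ is also the almost sure growth rate of $|\Phi_{0,t}|$~\cite{FK}. Thus perturbations decay almost surely if $\mu>\gamma_N(0)$, and in mean square if $\mu>\gamma_N(2)$.

\subsection{The role of self-averaging}

Given $y$, the increment $dB\,y$ is an isotropic Gaussian vector with amplitude proportional to $|y|$. Synaptic noise therefore keeps restarting the network from random initial conditions, and the norm of the present state sets their size.

This suggests two scenarios. If almost all initial conditions evoke the same squared norm, the feedback is deterministic and there is a single growth rate. If the evoked squared norm is random, each passage around the loop multiplies the activity by a random factor, and moments are dominated by rare histories. The results below make this picture precise.

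\subsection{Rajan-Abbott model}

Let $u=N^{-1/2}(1,\ldots,1)^T$, and let $Y_0$ have independent centered real Gaussian entries of variance $1/N$. We take
\begin{equation}
X=Y_0(1-uu^T)+um^T,\qquad \sum_j m_j=0,\qquad \frac1N\sum_j m_j^2=F. \label{eq:RA}
\end{equation}
The deterministic number $m_j/\sqrt N$ is the mean outgoing weight of neuron $j$, positive for excitatory and negative for inhibitory cells. Every row of $X$ sums to zero. The eigenvalues do not depend on $m$, and without synaptic noise a large network loses stability at $\mu=1$ for any $F$~\cite{RajanAbbott}. In that case the squared norm evoked by a random unit pulse has, for $N\to\infty$, the mean and variance~\cite{Tarnowski}
\begin{equation}
S(t)=e^{-2\mu t}\left[(1+F)I_0(2t)-F\right],\qquad \Sigma(t)=2F^2e^{-4\mu t}\left[I_0(2t)-1\right]^2, \label{eq:source}
\end{equation}
where $I_0$ is the modified Bessel function.

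\section{Results}

Throughout, $X$ is given by~\eqref{eq:RA}, and $\sigma>0$ and $F\geq0$ are fixed as $N\to\infty$. We say that a statement holds \emph{for typical $X$} if its probability with respect to $Y_0$ tends to one.

For $F>0$ the growth rates turn out to be those of a scalar equation with memory, driven by a single Brownian motion $W^0$:
\begin{align}
d\beta_t&=\sigma\sqrt{V_t}\,dW^0_t,\qquad \beta_0=1, \label{eq:limit1}\\
V_t&=F\sum_{k=0}^{\infty}\left(\int_0^t\frac{(t-s)^k}{k!}\,\beta_s\,ds\right)^2+\sigma^2\int_0^tI_0\big(2(t-s)\big)V_s\,ds. \label{eq:limit2}
\end{align}

\begin{result}\label{res:rates}
For every $p\geq0$, $\gamma_N(p)$ converges in probability to a deterministic limit $\gamma(p)$. The mean square threshold $\gamma(2)$ is the unique root $\nu>1$ of
\begin{equation}
\frac{1+F}{\sqrt{\nu^2-1}}-\frac{F}{\nu}=\frac{2}{\sigma^2}. \label{eq:ms}
\end{equation}
If $F=0$, then $\gamma(p)=\sqrt{1+\sigma^4/4}$ for all $p$. If $F>0$, then
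\begin{equation}
\gamma(p)=\lim_{n\to\infty}\frac1n\log\left\|\sqrt{\beta_n^2+V_n}\right\|_p. \label{eq:gammalimit}
\end{equation}
In this case $\gamma$ is continuous, nondecreasing and unbounded on $[0,\infty)$, and
\begin{equation}
\sqrt{1+\sigma^4/4}\leq\gamma(0)<\gamma(2). \label{eq:gap}
\end{equation}
\end{result}

At $\nu=\mu$, equation~\eqref{eq:ms} says that $\sigma^2\int_0^\infty S(t)\,dt=1$. This is the classical loop-gain criterion~\cite{Willems} evaluated with~\eqref{eq:source}. For the parameters simulated in~\cite{Tarnowski}, $F=12.75$ and $\mu=1.05$, it gives a critical noise $\sigma^2\approx0.065$, against $0.64$ for $F=0$. The strict inequality in~\eqref{eq:gap} shows that this criterion does not locate the instability of individual trajectories, even in an infinite network.

We now switch on the input and look at the population activity $\bar y=\frac1N\sum_iy_i$.

\begin{result}\label{res:tail}
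Let $F>0$ and $\mu>\gamma(0)$. The equation $\gamma(\alpha)=\mu$ has exactly one solution $\alpha\in(0,\infty)$. For every $\epsilon>0$ there are constants $c,C>0$, independent of $N$, such that for typical $X$ the stationary law of~\eqref{eq:model} exists, is unique, and satisfies
\begin{equation}
c\,r^{-\alpha-\epsilon}\leq\Prob\big(|\bar y|>r\big)\leq\Prob\big(N^{-1/2}|y|>r\big)\leq C\,r^{-\alpha+\epsilon}\qquad\textup{for all }r\geq1. \label{eq:tail}
\end{equation}
If instead $F=0$ and $\mu>\gamma(0)$, then for some $c>0$ and typical $X$ all stationary moments of order up to $cN$ are finite.
\end{result}

The uniformity in $N$ matters. It shows that the power law does not recede to ever larger amplitudes as the network grows.

For $F>0$ there are therefore three phases. For $\mu>\gamma(2)$ the activity has a power-law tail with $\alpha>2$. For $\gamma(0)<\mu<\gamma(2)$ every perturbation decays almost surely, but the squared norm averaged over the noise and the initial conditions grows exponentially, and $\alpha<2$. For $\mu<\gamma(0)$ the network is almost surely unstable.

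To evaluate the exponent, define $\Lambda(x)=1$ for $x\leq1$ and
\begin{equation}
\Lambda(x)=\max_{\nu\geq1}\left[\nu-\frac{\nu^2(\nu^2-1)}{2x}\right]\quad(x>1),\qquad\qquad a(\mu)=\min_{\nu>\mu}\frac{\nu^2(\nu^2-1)}{2(\nu-\mu)}\quad(\mu>1). \label{eq:Lambda}
\end{equation}
On $(1,\infty)$ these functions are smooth, increasing and inverse to each other. In parametric form,
\begin{equation}
a=\nu(2\nu^2-1),\qquad \mu=\frac{\nu(3\nu^2-1)}{2(2\nu^2-1)},\qquad \nu>1. \label{eq:param}
\end{equation}

\begin{result}\label{res:weak}
Let $F>0$ and $\delta=\sigma^2(1+F)/2$. For all $p\geq0$,
\begin{equation}
\Lambda\big((p-1)\sigma^2F\big)\leq\gamma(p)\leq\Lambda\big((p-2)\sigma^2F\big)+\delta. \label{eq:bounds}
\end{equation}
Consequently, for $\mu>1+\delta$,
\begin{equation}
2+\frac{a(\mu-\delta)}{\sigma^2F}\leq\alpha\leq1+\frac{a(\mu)}{\sigma^2F}. \label{eq:alphabounds}
\end{equation}
In particular $\alpha=a(\mu)/(\sigma^2F)+O(1)$ as $\sigma\to0$ with $F>0$ and $\mu>1$ fixed.
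\end{result}

For example, $a(1.05)\approx2.10$. The formula has a reading in terms of the pseudospectrum~\cite{Trefethen}. A static rank-one perturbation of squared size $\nu^2(\nu^2-1)/(NF)$ suffices to make $\nu$ an eigenvalue of $X$. The noise can imitate it for a while, and the activity then grows at the rate $\nu-\mu$. The minimum in~\eqref{eq:Lambda} selects the lowest cost per unit of growth. The upper bound in~\eqref{eq:bounds} shows that time-dependent perturbations do no better at leading order.

In the opposite regime the almost sure threshold also becomes explicit.

\begin{result}\label{res:strong}
For fixed $\sigma$ and $F\to\infty$,
\begin{equation}
\gamma(0)\sim\frac{6^{1/3}\sqrt\pi}{2\,\Gamma(1/6)}\,(\sigma^2F)^{1/3},\qquad \gamma(2)\sim\left(\frac{\sigma^2F}{4}\right)^{1/3},\qquad \frac{\gamma(0)}{\gamma(2)}\to\frac{3^{1/3}\sqrt\pi}{\Gamma(1/6)}\approx0.459. \label{eq:strong}
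\end{equation}
\end{result}

\section{Discussion}

Two ingredients are needed for the power law to survive in a large network. Without synaptic noise the stationary state of~\eqref{eq:model} is Gaussian. Without the mean weights it has finite moments up to an order proportional to $N$. With both, the exponent is finite, and at weak noise it depends on them at leading order only through $\sigma^2F$.

The critical value $F_c\approx3.88$ of~\cite{Tarnowski}, above which the average transient is amplified at $\mu=1$, plays no role here. The two thresholds separate for every $F>0$, which is exactly when the variance $\Sigma(t)$ does not vanish.

The momentary loss of balance is essential. If the fluctuations had zero row sums, so that $dB$ were replaced by $dB(1-uu^T)$, the component of $y$ orthogonal to $u$ would obey a closed equation that does not contain $m$. The amplified population mode would not be fed back.

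Our results concern the linear model with white synaptic noise. In a nonlinear network we expect saturation to cut the tail off. We have not found a closed form of $\gamma(0)$ or $\alpha$ for general parameters, and~\eqref{eq:tail} determines the exponent but not a prefactor.

\section{Methods}

\subsection{Randomness in the coupling matrix}

For $F>0$ the norm of $X$ is of order $\sqrt N$. We first remove this divergence by transposing the dynamics and rescaling one coordinate.

Let $\Psi_{s,t}$ be the propagator defined like $\Phi_{s,t}$, with $X^T$ in place of $X$. Transposition reverses the order of the independent factors in the Euler approximation, and $B^T$ has the law of $B$. With the noise extended to negative times, this gives the equality in law
\begin{equation}
\big(\Phi_{-t,0}^T\big)_{t\geq0}\overset{d}{=}\big(\Psi_{0,t}\big)_{t\geq0}. \label{eq:dual}
\end{equation}
In an orthonormal basis with first vector $e_0=u$,
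\begin{equation}
X^T=\begin{pmatrix}0&0\\ \sqrt N\,b&G\end{pmatrix},\qquad b=\frac{m+g}{\sqrt N}.
\end{equation}
The $(N-1)\times(N-1)$ matrix $G$ and the vector $g$ have independent centered Gaussian entries of variance $1/N$. For all fixed $k,l\geq0$ we have, in probability,
\begin{equation}
\frac1N\tr (G^k)^TG^l\to\delta_{kl},\qquad (G^kb)^TG^lb\to F\delta_{kl},\qquad \limsup_{N\to\infty}|G^k|\leq k+1. \label{eq:RMT}
\end{equation}
The first limit is the convergence of $G$ to a circular element~\cite{MingoSpeicher}, and the third is the theorem of Bai and Yin~\cite{BaiYin}. For the second, orthogonal invariance allows us to treat $b/|b|$ as a uniform unit vector. The quadratic form of a bounded matrix in this vector has the normalized trace as its mean and has variance $O(1/N)$, while $|b|^2\to F$.

Every subsequence has a further subsequence along which~\eqref{eq:RMT} and $|g|\to1$ hold almost surely. It therefore suffices to prove the results for a deterministic sequence with these properties and for all large $N$. The constants $c,C>0$ below may depend on the parameters of the model, but not on $N$ or on the sequence. The symbol $o(1)$ refers to $N\to\infty$ with everything else fixed, and is uniform over unit initial conditions.

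Put $D=\textup{diag}(\sqrt N,1,\ldots,1)$ and $K=D/\sqrt N$. For $z_t=\Psi_{0,t}z_0\neq0$, write $w_t=Dz_t=(\beta_t,\zeta_t)$ with $\beta_t\in\mathbb{R}$. By L\'evy's characterization, $dW=dB\,z/|z|$ defines a standard Brownian motion $W=(W^0,W^\perp)$, and
\begin{equation}
dw=Aw\,dt+\sigma\sqrt V\,K\,dW,\qquad A=\begin{pmatrix}0&0\\ b&G\end{pmatrix},\qquad V=|z|^2=\frac{\beta^2}{N}+|\zeta|^2. \label{eq:w}
\end{equation}
The propagator of $w$ is $T_{s,t}=D\Psi_{s,t}D^{-1}$. It has independent stationary increments and the growth rates~\eqref{eq:rates}.

Since $|A|\leq C$, $\tr K^2\leq2$ and $V\leq|w|^2$, the process $\log|w_t|$ has drift and diffusion coefficients bounded uniformly in $N$. Hence, for $|w_0|=1$, every real $q$ and $t_0\geq1$,
\begin{equation}
\E\sup_{t\leq t_0}|w_t|^q\leq C_{q,t_0},\qquad \big\|\log|w_{t_0}|\big\|_2\leq Ct_0. \label{eq:apriori}
\end{equation}

We need two facts about $e^{tA}(\beta,\zeta)=\big(\beta,\ e^{tG}\zeta+\beta\int_0^te^{sG}b\,ds\big)$. First, summing the exponential series with~\eqref{eq:RMT} gives, with $C$ independent of $t_0$,
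\begin{equation}
|e^{tA}|\leq C(1+t)e^t\qquad\textup{for }t\leq t_0\textup{ and }N\geq N_0(t_0). \label{eq:semigroup}
\end{equation}
By the semigroup property, for each $\rho>1$ and large $N$ it follows that $|e^{tA}|\leq C_\rho e^{\rho t}$ for all $t\geq0$.

Second, let $\Pi$ be the projection on $\zeta$. If $F>0$, then
\begin{equation}
\int_0^1|\Pi e^{tA}w|^2dt\geq c|w|^2. \label{eq:obs}
\end{equation}
Indeed, $f(t)=\Pi e^{tA}w$ has $f(0)=\zeta$ and $f'(0)=G\zeta+\beta b$, so that $|f(0)|+|f'(0)|\geq c|w|$. Since $|f''|\leq C|w|$ on $[0,1]$, Taylor's formula on a short fixed interval gives~\eqref{eq:obs}.

\subsection{A closed equation for the squared norm}

Let $|w_0|=1$ and $P_t=e^{tG}\zeta_0+\int_0^te^{(t-s)G}b\,\beta_s\,ds$. We claim that for every $t_0$
\begin{equation}
V_t=|P_t|^2+\sigma^2\int_0^tI_0\big(2(t-s)\big)V_s\,ds+\varepsilon_t,\qquad \E\sup_{t\leq t_0}|\varepsilon_t|=o(1). \label{eq:closed}
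\end{equation}
Variation of constants gives $\zeta_t=P_t+e^{tG}\eta_t$, where $\eta_t=\sigma N^{-1/2}\int_0^te^{-sG}\sqrt{V_s}\,dW_s^\perp$. For a deterministic vector $v$ and matrix $R$, It\^o's formula, Doob's inequality and~\eqref{eq:apriori} yield
\begin{equation}
\E\sup_{t\leq t_0}(v^T\eta_t)^2\leq\frac{C_{t_0}|v|^2}{N},\qquad
\E\sup_{t\leq t_0}\left(\eta_t^TR\eta_t-\frac{\sigma^2}{N}\int_0^t\tr\big(e^{-sG^T}Re^{-sG}\big)V_s\,ds\right)^2\leq\frac{C_{t_0}|R|^2}{N}.
\end{equation}
Expand $P_t$ and $e^{tG}$ in powers of $G$. Apply the first bound with $v=(G^l)^TG^k\zeta_0$ and $v=(G^l)^TG^kb$, and the second with $R=(G^k)^TG^l$. The errors are summable because of the factors $1/(k!\,l!)$. Up to errors whose supremum over $t\leq t_0$ has expectation $O(N^{-1/2})$, the cross term $P_t^Te^{tG}\eta_t$ therefore vanishes, and $|e^{tG}\eta_t|^2$ equals $\sigma^2\int_0^tN^{-1}|e^{(t-s)G}|_{\HS}^2V_s\,ds$. By~\eqref{eq:RMT}, $N^{-1}|e^{tG}|^2_{\HS}\to I_0(2t)$ locally uniformly. The term $\beta^2/N$ is negligible, and~\eqref{eq:closed} follows.

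Now let $F>0$ and consider~(\ref{eq:limit1}--\ref{eq:limit2}). Denote the first term on the right of~\eqref{eq:limit2} by $f_t[\beta]$. Iterating that equation gives
\begin{equation}
V_t=\mathcal V_t[\beta]:=f_t[\beta]+\int_0^t\mathcal R(t-s)f_s[\beta]\,ds, \label{eq:volterra}
\end{equation}
where $\mathcal R\geq0$ is the sum of the convolution powers of $\sigma^2I_0(2t)$. Thus $\mathcal V_t$ is a nonnegative quadratic form in the path, bounded by $C_{t_0}\sup_{s\leq t}\beta_s^2$ for $t\leq t_0$. Its square root is a seminorm and hence Lipschitz. It follows that~(\ref{eq:limit1}--\ref{eq:limit2}) has a unique strong solution, which we denote by $(\beta^\infty,V^\infty)$ from now on.

Start~\eqref{eq:w} from $w_0=e_0$ and drive both systems with the same $W^0$. The second limit in~\eqref{eq:RMT} and~\eqref{eq:closed} give $\E\sup_{t\leq t_0}|V_t-\mathcal V_t[\beta]|\to0$. Using $|\sqrt x-\sqrt{x'}|^2\leq|x-x'|$ and Doob's inequality, we obtain
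\begin{equation}
\E\sup_{s\leq t}|\beta_s-\beta_s^\infty|^2\leq o(1)+C_{t_0}\int_0^t\E\sup_{s'\leq s}|\beta_{s'}-\beta_{s'}^\infty|^2ds.
\end{equation}
By Gronwall's lemma, $(\beta_t,V_t)$ converges in law to $(\beta_t^\infty,V_t^\infty)$. With the uniform integrability provided by~\eqref{eq:apriori},
\begin{equation}
\|w_t\|_p\to\left\|\sqrt{(\beta_t^\infty)^2+V_t^\infty}\right\|_p\qquad\textup{for all fixed }t\textup{ and }p\geq0. \label{eq:finitetime}
\end{equation}

\subsection{Small values of linear observables}

In this subsection and the next, $F>0$. To pass from fixed times to growth rates, we must show that a trajectory cannot avoid the growing directions. We use the Burkholder-Davis-Gundy (BDG) inequality, whose constants for continuous vector martingales do not depend on the dimension~\cite{Kallenberg}.

For $|w_0|=1$ and $x\geq1$, let $\Omega_x$ be the event that
\begin{equation}
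\sigma^2\int_0^1V_s\,ds\geq\frac2x,\qquad \inf_{1\leq t\leq2}V_t\geq\frac1x,\qquad \sup_{t\leq2}|w_t|^2\leq x.
\end{equation}
We claim that
\begin{equation}
\Prob(\Omega_x^c)\leq Cx^{-8}+o(1). \label{eq:good}
\end{equation}
It is enough to consider large $x$. Write $w_t=e^{tA}(w_0+M_t)$, where $M$ is a martingale whose total quadratic variation up to time $t\leq1$ is at most $C\int_0^tV_s\,ds$. Suppose that the first condition fails. Since $V\geq|\Pi w|^2$, inequality~\eqref{eq:obs} then forces $\sup_{t\leq1}|M_t|\geq c$. Stop $M$ when $\sigma^2\int_0^tV_s\,ds$ reaches $2/x$. The BDG inequality for the sixteenth moment bounds the probability of this event by $Cx^{-8}$. If the first condition holds, then by~\eqref{eq:closed} and $I_0\geq1$ the second fails with probability $o(1)$. The third is controlled by~\eqref{eq:apriori}. This proves~\eqref{eq:good}.

For a deterministic matrix $\Theta$ with $N$ columns, define
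\begin{equation}
H(\Theta)^2=\int_0^1|\Theta e^{sA}K|_{\HS}^2\,ds.
\end{equation}
This measures how much of the noise injected during a unit of time is seen by $\Theta$. We claim that for $\ell\geq1$, uniformly in $\Theta$ and in the unit vector $w_0$,
\begin{equation}
\Prob\big(|\Theta w_2|<e^{-\ell}H(\Theta)\big)\leq C\ell^{-2}+o(1). \label{eq:small}
\end{equation}
The proof uses a Gaussian barrier, in the spirit of the small-ball bounds for martingales with controlled volatility~\cite{Armstrong}.

Normalize $H(\Theta)=1$. On $[1,2]$ the process $Z_t=\Theta e^{(2-t)A}w_t$ is a martingale. The trace of its covariance rate is $\sigma^2V_th_t$, where $h_t=|\Theta e^{(2-t)A}K|^2_{\HS}$ and $\int_1^2h_t\,dt=1$. Put
\begin{equation}
k=\frac1{2\sigma^2x},\qquad \theta=\frac1{2x^2},\qquad \tau_t=ke^{-2\ell}+\int_t^2h_s\,ds,\qquad \phi_t=\tau_t^{-\theta}\exp\left(-\frac{k|Z_t|^2}{\tau_t}\right).
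\end{equation}
By It\^o's formula, the drift of $\phi$ is at most
\begin{equation}
\phi_th_t\left[\frac{\theta-k\sigma^2V_t}{\tau_t}+\frac{k|Z_t|^2}{\tau_t^2}\big(2k\sigma^2V_t-1\big)\right].
\end{equation}
This is nonpositive while $V_t\in[1/x,x]$. Stopped when $V$ is first outside this interval, $\phi$ is a bounded supermartingale with $\phi_1\leq1$. On $\Omega_x\cap\{|Z_2|<e^{-\ell}\}$ we have $\phi_2\geq e^{-1}(ke^{-2\ell})^{-\theta}$, so this event has probability at most $e\,(ke^{-2\ell})^\theta$. Choose $x=\ell^{1/4}$. For large $\ell$ the bound is at most $e^{1-\sqrt\ell}$, and adding~\eqref{eq:good} gives~\eqref{eq:small}.

\subsection{Dependence on initial conditions}

Let $U_p^+(t)$ and $U_p^-(t)$ be the supremum and the infimum of $\|w_t\|_p$ over unit vectors $w_0$. By the Markov property, $U_p^+$ is submultiplicative and $U_p^-$ is supermultiplicative. Averaging over a uniformly distributed $w_0$ shows that $U_p^+(t)$ and $\|T_{0,t}\|_p$ agree up to a factor bounded independently of $t$. Therefore
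\begin{equation}
U_p^-(t)\leq e^{\gamma_N(p)t}\leq U_p^+(t)\qquad\textup{for every }t>0. \label{eq:sandwich}
\end{equation}
This standard inequality holds for any choice of norm on $\mathbb{R}^N$. The key estimate is that its two sides are close, uniformly in the size of the network. For every $p\geq0$ and all large integers $n$,
\begin{equation}
U_p^+(n)\leq\exp\big(C_pn^{3/4}\big)\,U_p^-(n)\qquad\textup{for }N\geq N_0(n). \label{eq:memory}
\end{equation}
We prove it by comparing both sides with the random variables $H_j=H(T_{j,n})$, $2\leq j\leq n$.

For the upper bound, take a unit vector $v$ and use the telescopic sum
\begin{equation}
T_{1,n}v=e^{(n-1)A}v+\sum_{j=2}^nT_{j,n}\big(T_{j-1,j}-e^A\big)e^{(j-2)A}v.
\end{equation}
For deterministic $\Theta$ and $w_0$ we have $\Theta(T_{0,1}-e^A)w_0=\sigma\int_0^1\Theta e^{(1-s)A}K\sqrt{V_s}\,dW_s$. By BDG and~\eqref{eq:apriori}, its $L^q$ norm is at most $C_qH(\Theta)|w_0|$. We apply this conditionally on $\Theta=T_{j,n}$, which is independent of $T_{j-1,j}$. Using~\eqref{eq:semigroup} and $H_n\geq1$, we get
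\begin{equation}
|T_{1,n}v|\leq Cn\sum_{j=2}^ne^jH_j\chi_j,\qquad \E\big[\chi_j^q\,\big|\,T_{j,n}\big]\leq C_q\quad\textup{for all }q>0, \label{eq:upper}
\end{equation}
with some nonnegative random variables $\chi_j$.

For the lower bound, take any unit vector $w_0$ and put $\ell=n^{3/4}$. For $1\leq i\leq n$, equation~\eqref{eq:closed} gives
\begin{equation}
|w_i|^2\geq\sigma^2I_0(2i-2)\int_0^1V_s\,ds-|\varepsilon_i|,\qquad\textup{where } I_0(2i-2)\geq c\,e^{2i}/\sqrt i.
\end{equation}
By~\eqref{eq:good} with $x=n$, for large $n$ we therefore have $|w_{j-2}|\geq e^{j-\ell}$ except with probability $Cn^{-8}+o(1)$. For $j=2$ this bound is trivial. Next, $w_n=T_{j,n}w_j$, and $T_{j,n}$ is independent of the past up to time $j$. Applying~\eqref{eq:small} on $[j-2,j]$ with $\Theta=T_{j,n}$, we find that for $N\geq N_0(n)$
\begin{equation}
\Prob\big(|w_n|<e^{-2\ell}e^jH_j\,\big|\,T_{j,n}\big)\leq Cn^{-3/2}. \label{eq:lower}
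\end{equation}

If $p>0$, then~\eqref{eq:upper} and~\eqref{eq:lower} give
\begin{equation}
\|T_{1,n}v\|_p\leq n^{C_p}\max_je^j\|H_j\|_p\leq2^{1/p}n^{C_p}e^{2\ell}\|w_n\|_p.
\end{equation}
If $p=0$, we take a union bound over $j$ in~\eqref{eq:lower} and use $\Prob(\sum_j\chi_j>n^2)\leq C/n$. This gives $|T_{1,n}v|\leq e^{3\ell}|w_n|$ outside an event of probability $Cn^{-1/2}$. By the Cauchy-Schwarz inequality and~\eqref{eq:apriori}, that event contributes at most $Cn^{3/4}$ to $\E\log(|T_{1,n}v|/|w_n|)$. In both cases $U_p^+(n-1)\leq e^{C_p\ell}U_p^-(n)$. Since $U_p^+(1)\leq C_p$, this proves~\eqref{eq:memory}.

By~\eqref{eq:sandwich} and~\eqref{eq:memory}, for any unit $w_0$ and $N\geq N_0(n)$,
\begin{equation}
\left|\gamma_N(p)-\frac1n\log\|w_n\|_p\right|\leq C_pn^{-1/4}. \label{eq:exchange}
\end{equation}
Take $w_0=e_0$, let $N\to\infty$ using~\eqref{eq:finitetime}, and then let $n\to\infty$. This proves the convergence of $\gamma_N(p)$ and formula~\eqref{eq:gammalimit}.

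By H\"older's inequality, $\gamma$ is nondecreasing and $p\gamma(p)$ is convex, so $\gamma$ is continuous for $p>0$. For $p\leq1$, the exponential moments of $\log|w_n|$ in~\eqref{eq:apriori} give $\log U_p^+(n)\leq\log U_0^+(n)+C_np$. Hence $\gamma(p)\leq\gamma(0)+C_0n^{-1/4}+C_np/n$. Letting $p\to0$ and then $n\to\infty$ proves continuity at zero.

\subsection{Evaluation of the thresholds}

Let $F\geq0$. For $\nu>1$ and large $N$, define $Q=\int_0^\infty e^{-2\nu t}e^{tX}e^{tX^T}dt$, which solves $XQ+QX^T=2\nu Q-1$. The block form of $X^T$ and~\eqref{eq:RMT} give
\begin{equation}
\frac1N|e^{tX}|_{\HS}^2=\frac1N+\left|\int_0^te^{sG}b\,ds\right|^2+\frac1N|e^{tG}|^2_{\HS}\to(1+F)I_0(2t)-F,
\end{equation}
in agreement with~\eqref{eq:source}. By dominated convergence,
\begin{equation}
\frac1N\tr Q\to\frac{1+F}{2\sqrt{\nu^2-1}}-\frac F{2\nu}.
\end{equation}
Both sides are continuous and decreasing in $\nu$, and the limit decreases from $\infty$ to $0$. We can thus choose $\nu=\nu_N$ with $\sigma^2\tr Q=N$, and $\nu_N$ tends to the root of~\eqref{eq:ms}.

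With this choice the terms proportional to $|z|^2$ cancel in It\^o's formula for $\En=z^TQz$. We obtain
\begin{equation}
\En_t=\En_0\exp\big(2\nu_Nt+2\mathcal M_t-2\langle\mathcal M\rangle_t\big),\qquad \frac{d\langle\mathcal M\rangle_t}{dt}=\frac{\sigma^2|z_t|^2|Qz_t|^2}{N\En_t^2}, \label{eq:mart}
\end{equation}
where $\mathcal M$ is a martingale. The rate on the right is bounded, so $\E\En_t=e^{2\nu_Nt}\En_0$ and $\gamma_N(2)=\nu_N$.

If $F=0$, the vector $\sqrt N\,b=g$ is bounded. Then $|X|\leq C$ and $|e^{tX}|\leq C_\rho e^{\rho t}$, so that $c\leq Q\leq C$ and the rate in~\eqref{eq:mart} is at most $C/N$. Now $(\En_t/\En_0)^{p/2}$ is an exponential martingale multiplied by $\exp[p\nu_Nt+\frac12p(p-2)\langle\mathcal M\rangle_t]$. It follows that
\begin{equation}
|\gamma_N(p)-\nu_N|\leq C|p-2|/N\qquad(F=0). \label{eq:Fzero}
\end{equation}
For $p=0$ this is read directly from~\eqref{eq:mart}. Result~\ref{res:rates} is thus proved for $F=0$.

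If $F>0$, the bounded matrix is instead $\tilde Q=D^{-1}QD^{-1}$. Indeed, $\En=w^T\tilde Qw=\int_0^\infty e^{-2\nu_Nt}|D^{-1}e^{tA}w|^2dt$, so the semigroup bound and~\eqref{eq:obs} give $c\leq\tilde Q\leq C$. The rate in~\eqref{eq:mart} equals $\sigma^2V|K\tilde Qw|^2/\En^2$. Moreover,
\begin{equation}
H(K\tilde Q)^2\geq\int_0^1\big(e_0^T\tilde Qe^{sA}e_0\big)^2ds\geq c,
\end{equation}
because the expression in parentheses is at least $c$ at $s=0$ and has a bounded derivative. Apply~\eqref{eq:good} and~\eqref{eq:small} on $[t-2,t]$ with large fixed $x$ and $\ell$. With probability at least $1/2$,
\begin{equation}
V_t\geq c|w_{t-2}|^2,\qquad |K\tilde Qw_t|\geq c|w_{t-2}|,\qquad |w_t|\leq C|w_{t-2}|.
\end{equation}
The expected rate in~\eqref{eq:mart} is therefore at least $c$ for all $t\geq2$, all initial conditions and all large $N$. Hence $\log U_0^+(t)\leq(\nu_N-c)t+C$, and $\gamma(0)\leq\gamma(2)-c$.

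For the other inequality in~\eqref{eq:gap}, let $\nu_*=\sqrt{1+\sigma^4/4}$. Then $\sigma^2e^{-2\nu_*t}I_0(2t)$ is a bounded, exponentially decaying probability density. By the renewal theorem, $e^{-2\nu_*t}\mathcal R(t)$ has a positive limit. Since $f_s[\beta^\infty]>0$ for small $s>0$, equation~\eqref{eq:volterra} gives $\liminf_{t\to\infty}(2t)^{-1}\log V_t^\infty\geq\nu_*$ almost surely. The second bound in~\eqref{eq:apriori} passes to the limit process and provides uniform integrability. Fatou's lemma in~\eqref{eq:gammalimit} then gives $\gamma(0)\geq\nu_*$.

Of Result~\ref{res:rates} only the unboundedness of $\gamma$ remains. It follows from~\eqref{eq:bounds}, which we prove next.

\subsection{Evaluation of higher moments}

Let $\kappa=\sigma^2F>0$. For $p\leq1$ the lower bound in~\eqref{eq:bounds} is contained in~\eqref{eq:gap}. For $p>1$ and $\nu>1$, put
\begin{equation}
v=(\nu-X^T)^{-1}u=\frac1\nu\big(1,\ \sqrt N(\nu-G)^{-1}b\big),\qquad \Delta=\frac{uv^T}{|v|^2}.
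\end{equation}
Then $(X^T+\Delta)v=\nu v$ and $|\Delta|_{\HS}=1/|v|$. By~\eqref{eq:RMT} and submultiplicativity, $|G^k|\leq C_\rho\rho^k$ for any $\rho>1$ and large $N$. The Neumann series therefore gives $|v|^2/N\to F/[\nu^2(\nu^2-1)]$.

Let $L_t$ be the Girsanov density that gives $B$ the constant drift $\sqrt N\Delta/\sigma$. It satisfies
\begin{equation}
\E[L_t\Psi_{0,t}]=e^{t(X^T+\Delta)},\qquad \|L_t\|_{p/(p-1)}=\exp\frac{Nt}{2(p-1)\sigma^2|v|^2}.
\end{equation}
H\"older's inequality yields $e^{\nu t}\leq\|L_t\|_{p/(p-1)}\|\Psi_{0,t}\|_p$. Thus $\gamma(p)\geq\nu-\nu^2(\nu^2-1)/[2(p-1)\kappa]$, and we optimize over $\nu$.

For the upper bound we work with the limit process and drop the superscript $\infty$. Put $q=\sqrt F\beta$, so that $dq=\sqrt{\kappa V}\,dW^0$. Write~\eqref{eq:limit2} as $V=|\psi|^2+V_b$, where $V_b$ is the integral term and $\psi$ is the square summable sequence $\psi_k(t)=\int_0^t(t-s)^kq_s\,ds/k!$. Since $\dot\psi=(q,\psi_0,\psi_1,\ldots)$, we have $|\dot\psi|^2=|\psi|^2+q^2$. Since $I_0'\leq I_0$, we have $\dot V_b\leq2V_b+\sigma^2V$. By the Cauchy-Schwarz inequality,
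\begin{equation}
\dot V\leq2\sqrt{V(V+q^2)}+\sigma^2V.
\end{equation}

Let $x=\max\{1,(p-2)\kappa\}$ and define $\nu\geq1$ by $x=\nu(2\nu^2-1)$. This $\nu$ is the maximizer in the formula for $\Lambda(x)$. Consider
\begin{equation}
\mathcal N=q^2+\nu^2V,\qquad s=V/\mathcal N\in[0,\nu^{-2}].
\end{equation}
The inequality between the arithmetic and geometric means gives $2\nu\sqrt{V(V+q^2)}\leq\mathcal N+V$. For $p>0$, the drift of $\mathcal N^{p/2}$ divided by $p\,\mathcal N^{p/2}$ is therefore
\begin{align}
\frac{\kappa V+\nu^2\dot V}{2\mathcal N}+\frac{(p-2)\kappa Vq^2}{2\mathcal N^2}
&\leq\frac{\kappa+\nu^2\sigma^2}{2}\,s+\frac\nu2(1+s)+\frac x2\,s(1-\nu^2s) \nonumber\\
&\leq\delta+\frac\nu2+\frac{(\nu+x)^2}{8x\nu^2}=\delta+\frac\nu2+\frac{\nu^4}{2x}=\delta+\Lambda(x).
\end{align}
In the second line we bounded the first term by $\delta$, maximized the remaining quadratic in $s$, and used $\nu+x=2\nu^3$. Thus $\E\,\mathcal N_t^{p/2}\leq\mathcal N_0^{p/2}e^{p(\delta+\Lambda(x))t}$. As $\mathcal N$ is comparable to $\beta^2+V$, formula~\eqref{eq:gammalimit} gives the upper bound in~\eqref{eq:bounds}. The case $p=0$ follows by monotonicity.

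In particular $\gamma(0)\leq1+\delta$. Setting $p=\alpha$ in~\eqref{eq:bounds} and inverting $\Lambda$ gives~\eqref{eq:alphabounds}.

\subsection{The stationary tail}

Let $\mu>\gamma(0)$, so that $\mu>\gamma_N(0)$ for large $N$. The initial condition in~\eqref{eq:model} is then forgotten almost surely, and the unique stationary law is that of $y=\int_{-\infty}^0e^{\mu s}\Phi_{s,0}\,d\xi_s$. Given $B$, this is a centered Gaussian vector. By~\eqref{eq:dual}, its covariance has the law of $\int_0^\infty e^{-2\mu t}\Psi_{0,t}^T\Psi_{0,t}\,dt$. Define $J(w_0)=\int_0^\infty e^{-2\mu t}V_t\,dt$ for the solution of~\eqref{eq:w} started at $w_0$. With an independent standard Gaussian vector $\vartheta=(\vartheta_0,\ldots,\vartheta_{N-1})$, we get
\begin{equation}
\frac{|y|^2}{N}\overset d=J(K\vartheta),\qquad \bar y\overset d=\vartheta_0\sqrt{J(e_0)}. \label{eq:stat}
\end{equation}
At fixed $N$, the moment of order $p$ is thus finite whenever $\gamma_N(p)<\mu$. With~\eqref{eq:Fzero}, this proves the statement for $F=0$.

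Let $F>0$. The convex function $p(\gamma(p)-\mu)$ vanishes at zero, is negative for small $p$ and is positive for large $p$. It therefore has a unique positive zero $\alpha$, at which it changes sign.

Take $0<p<\alpha$. By~\eqref{eq:exchange} there are $n$ and $\mu'<\mu$ such that $U_p^+(n)\leq e^{\mu'n}$ for all large $N$. Split the integral $J$ into intervals of length $n$. Submultiplicativity and~\eqref{eq:apriori} give $\E J(w_0)^{p/2}\leq C|w_0|^p$. Since $\tr K^2\leq2$, we also have $\E|K\vartheta|^p\leq C$. Markov's inequality gives the upper bound in~\eqref{eq:tail}.

Now take $p>p'>\alpha$ and put $Z=e^{-\mu n}|w_n|$. By~\eqref{eq:exchange} we can fix $n$ so that $\E Z^{p'}$ exceeds any given constant, for all unit $w_0$ and all large $N$. If $\Prob(Z\geq2^k)<2^{-kp}$ held for all integers $k\geq1$, then $\E Z^{p'}$ would be bounded by a constant depending only on $p$ and $p'$. Hence for each unit $w_0$ there is $k\geq1$ with
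\begin{equation}
\Prob(Z\geq2^k)\geq2^{-kp}. \label{eq:step}
\end{equation}
Since $\E Z^{2p}\leq C$ by~\eqref{eq:apriori}, we have $k\leq k_*$ with $k_*$ independent of $N$ and $w_0$.

Let $\pi(i)$ be the infimum, over unit $w_0$, of the probability that $e^{-\mu jn}|w_{jn}|\geq2^i$ for some integer $j\geq0$. Then $\pi(i)=1$ for $i\leq0$. The Markov property and~\eqref{eq:step} give $\pi(i)\geq\min_{1\leq k\leq k_*}2^{-kp}\pi(i-k)$. By induction, $\pi(i)\geq2^{-p(i+k_*)}$ for all $i>-k_*$.

Restart the process at the first such time $jn$. By the first condition in $\Omega_x$ and~\eqref{eq:good}, the next unit of time contributes at least $c\,4^i$ to $J$ with conditional probability at least $1/2$. Thus $\Prob(J(e_0)\geq c\,4^i)\geq\pi(i)/2$. By~\eqref{eq:stat}, $\Prob(|\bar y|>r)\geq cr^{-p}$ for all $r\geq1$. Since $|\bar y|\leq N^{-1/2}|y|$, this completes the proof of Result~\ref{res:tail}.

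\subsection{Strong weights}

As $F\to\infty$, the root of~\eqref{eq:ms} diverges and $F/(2\nu^3)\to2/\sigma^2$. This gives the asymptotics of $\gamma(2)$.

For $\gamma(0)$ we return to finite $N$. Put $\omega=(\sigma^2F)^{1/3}$, measure time in units of $1/\omega$, and let $q=\sqrt F\beta/\omega$. Equation~\eqref{eq:w} becomes
\begin{equation}
dq=\sqrt V\,dW^0,\qquad d\zeta=\frac{b}{\sqrt F}\,q\,dt+\frac1\omega G\zeta\,dt+\frac{\sigma\sqrt V}{\sqrt{\omega N}}\,dW^\perp,\qquad V=|\zeta|^2+\frac{\omega^2q^2}{FN}.
\end{equation}
We use~\eqref{eq:sandwich} with the norm $|(q,\zeta)|$. For any fixed $t$, it places $\gamma_N(0)/\omega$ between the infimum and the supremum of $t^{-1}\E\log|(q_t,\zeta_t)|$ over unit initial conditions.

Let $N\to\infty$ and then $F\to\infty$. By Gronwall's lemma, the solution approaches in $L^2$, uniformly in the unit initial condition, the solution of
\begin{equation}
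dq=|\zeta|\,dW^0,\qquad d\zeta=\frac b{|b|}\,q\,dt. \label{eq:reduced}
\end{equation}
In both systems the logarithm of the norm has uniformly bounded coefficients, so the expected logarithms also approach each other. It remains to find their growth rate for~\eqref{eq:reduced}.

Let $h$ be the component of $\zeta$ along $b$, and let $\varrho$ be the constant norm of the remainder. The pair $(h,q)$ has the same law as the solution of
\begin{equation}
dh=q\,dt,\qquad dq=h\,dW^1+\varrho\,dW^2,
\end{equation}
with independent Brownian motions $W^1$ and $W^2$. Let $O_{s,t}\in SL_2(\mathbb R)$ be the propagator for $\varrho=0$. It is the transfer matrix of the Schr\"odinger equation with a unit white noise potential at zero energy. Its Lyapunov exponent is known to be~\cite{Halperin,Derrida}
\begin{equation}
\lambda=\frac12\,\frac{\int_0^\infty x^{1/2}e^{-x^3/6}dx}{\int_0^\infty x^{-1/2}e^{-x^3/6}dx}=\frac{6^{1/3}\sqrt\pi}{2\,\Gamma(1/6)}.
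\end{equation}
The drift and noise matrices generate the Lie algebra of $SL_2(\mathbb R)$. By Furstenberg's theory~\cite{Bougerol}, $t^{-1}\E\log|O_{0,t}v|\to\lambda$ uniformly over unit vectors $v$.

Given $W^1$, the vector $(h_t,q_t,\varrho)$ is Gaussian. Any nonzero Gaussian vector $Z$ in $\mathbb R^3$ satisfies $\E\log|Z|^2=\log\E|Z|^2+O(1)$: use Jensen's inequality for one bound and the coordinate with the largest second moment for the other. With $v_0=(h_0,q_0)^T$ and $v_1=(0,1)^T$, we therefore have
\begin{equation}
2\,\E\log|(q_t,\zeta_t)|=\E\log\left(\varrho^2+|O_{0,t}v_0|^2+\varrho^2\int_0^t|O_{s,t}v_1|^2ds\right)+O(1),\qquad |v_0|^2+\varrho^2=1.
\end{equation}
If $|v_0|^2\geq1/2$, we keep only the second term. Otherwise we keep the integral over $[0,1]$ and apply Jensen's inequality. In either case the right-hand side is at least $2\lambda t-o(t)$ as $t\to\infty$.

In the other direction, the argument of the logarithm is at most $(t+2)\sup_{0\leq s\leq t}|O_{s,t}|^2$. By stationarity we may replace the supremum by $\sup_{0\leq s\leq t}|O_{-s,0}|^2$. Its logarithm divided by $t$ tends almost surely to $2\lambda$, because $s^{-1}\log|O_{-s,0}|\to\lambda>0$. The convergence also holds in mean, since submultiplicativity dominates this quantity by averages of independent copies of an integrable variable.

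Hence $t^{-1}\E\log|(q_t,\zeta_t)|\to\lambda$ for~\eqref{eq:reduced}, uniformly in the unit initial condition. Letting $t\to\infty$ last gives $\gamma(0)/\omega\to\lambda$, which proves Result~\ref{res:strong}.

\end{document}
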